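\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}
\newcommand{\Pd}{\mathcal{P}_{\delta}}

\begin{document}

\title{Extreme Points of the $(0,\delta)$-LDP Polytope with Three Inputs:
A Short Proof for All $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a convex utility under local differential privacy (LDP) leads to
the extreme points of a polytope of channels. For $(0,\delta)$-LDP, Rawat,
Vajha, Kurri and Sarwate (2026) listed these points for input sizes $k=2,3$
and every output size $m$, through a long analysis of supports and
perturbations. We give a short, self-contained proof. One formula, affine in
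each of its parameters, produces exactly the private channels with three
inputs, and the list is read off by moving each parameter to a vertex of its
range. The list is valid for $\delta\le 1/2$. The same formula determines the
extreme points for $1/2<\delta<1$, where new ones appear.
\end{abstract}

\section{Introduction}

Under local differential privacy (LDP)~\cite{KLNRS,DJW}, each user passes
their data through a noisy channel before anyone else sees it. Privacy asks
that different inputs produce similar output distributions, whereas inference
benefits from keeping these distributions apart.

On finite alphabets the private channels form a polytope. Many measures of
utility, including the divergences used in hypothesis testing~\cite{PAJL}, are
convex in the channel. A list of the extreme points therefore reduces their
maximization to a finite search.

For $(\epsilon,0)$-LDP, Kairouz \emph{et al.}~\cite{KOV} proved that staircase
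mechanisms are optimal for a broad class of utilities, and Holohan
\emph{et al.}~\cite{HLM} determined several families of extreme points.
Elangovan and Jog~\cite{EJ} took up the $(0,\delta)$ case and treated output
sizes $m\le3$.

The closest work to ours is that of Rawat \emph{et al.}~\cite{RVKS}, whose main
theorem lists the extreme configurations for $k=3$ inputs and arbitrary $m$.
Their proof starts from the perturbation equations and the localisation lemma
of~\cite{EJ}. It reduces to a support pattern with seven columns, counts active
constraints, and settles the resulting cases and subcases in a series of
appendices.

\subsection{Our Contributions}
(a) We describe the whole polytope for $k=3$ by a single mixture formula
(Lemma~\ref{lem:mix}). (b) We obtain short proofs of the characterizations in
\cite[Theorems~2 and~3]{RVKS}, including the extremality of every listed
matrix (Theorems~\ref{thm:k2} and~\ref{thm:k3}). They need no perturbation
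equations, localisation or enumeration of supports, and they assume no result
of~\cite{EJ} or~\cite{RVKS}. (c) No range of $\delta$ is stated
in~\cite{RVKS}, but the list there has entries $1-2\delta$. We prove it for
all $0<\delta\le1/2$, show that it is incomplete for $1/2<\delta<1$, and give
the full list in that range (Theorem~\ref{thm:large}). Part (c) is not needed
for (b).

Several ingredients are familiar. Removing the common part of a family of
distributions is Doeblin's minorization. Splitting three distributions into
common, pairwise shared and individual parts is a device from coupling
constructions; see Makur and Singh~\cite{MS} for both ideas.
Lemma~\ref{lem:round} is a standard convexity fact, and a special case of it
is the decomposition lemma \cite[Lemma~4]{RVKS}. The step that removes the
case analysis is to take the \emph{same} mass from each of the three pairwise
shared parts, after which the privacy constraints hold automatically.

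\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The simplex of probability row vectors in
$\mathbb{R}^m$ is $\Delta$, and its vertices are $e_1,\dots,e_m$. Inequalities
between vectors and the minimum $u\wedge v$ are taken entrywise. The
\emph{mass} of $v\ge0$ is $|v|=\sum_j v_j$. Every $v\ge0$ equals $|v|p$ for
some $p\in\Delta$, which we call its \emph{normalization}; for $v=0$ the choice
of $p$ is arbitrary.

\section{Background}

A mechanism with $k$ inputs and $m$ outputs is a matrix $T$ with rows
$T_1,\dots,T_k\in\Delta$.

\begin{defn}[The $(0,\delta)$-LDP polytope]
The set $\Pd$ consists of the mechanisms with
$d_{\mathrm{TV}}(T_i,T_l)\le\delta$ for all $i,l\in[k]$. Since
$d_{\mathrm{TV}}(p,q)=\sum_j(p_j-q_j)_+=1-|p\wedge q|$, this condition reads
\begin{equation}\label{eq:overlap}
|T_i\wedge T_l|\ge 1-\delta\qquad\text{for all } i,l\in[k].
\end{equation}
We call $|T_i\wedge T_l|$ the \emph{overlap} of rows $i$ and $l$, and
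$\mu(T)=T_1\wedge\dots\wedge T_k$ the \emph{common part} of $T$.
\end{defn}

\begin{defn}[Extreme matrices and configurations]
A matrix $T\in\Pd$ is \emph{extreme} if $T=\lambda U+(1-\lambda)V$ with
$U,V\in\Pd$ and $0<\lambda<1$ forces $U=V=T$. The set of distinct rows of an
extreme matrix is an \emph{extreme configuration}.
\end{defn}

We display configurations up to row and column permutations, and a displayed
matrix is to be padded with zero columns to width $m$. Matrices wider than $m$
are dropped from a list. We assume $0<\delta<1$ throughout: $\mathcal{P}_0$ is
a copy of $\Delta$ and $\mathcal{P}_1=\Delta^k$, so their extreme points are
just the $0/1$ matrices they contain.

We use two elementary tools. The first finds candidates for extreme matrices,
and the second confirms them.

\begin{lem}[Rounding]\label{lem:round}
Let $K_1,\dots,K_n$ be polytopes, and let $F:K_1\times\dots\times K_n\to\Pd$ be
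affine in each argument when the others are fixed. If $T=F(x_1,\dots,x_n)$ is
extreme, then $T=F(v_1,\dots,v_n)$ for some vertices $v_r$ of $K_r$.
\end{lem}
\begin{proof}
Write $x_1$ as a convex combination, with positive weights, of vertices $v$ of
$K_1$. Then $T$ is the same combination of the matrices
$F(v,x_2,\dots,x_n)\in\Pd$, so each of them equals $T$. Replace $x_1$ by one
such $v$, and repeat for $x_2,\dots,x_n$.
\end{proof}

\begin{lem}[Extremality test]\label{lem:test}
Let $T\in\Pd$. Suppose that every column, with at most one exception, has its
entries in $\{0,\delta\}$ and contains a $0$. Then $T$ is extreme.
\end{lem}
\begin{proof}
Let $T=\lambda U+(1-\lambda)V$ with $U,V\in\Pd$ and $0<\lambda<1$. Both $U$ and
$V$ vanish wherever $T$ does. In a column containing a $0$, privacy bounds
their entries by $\delta$, so they equal $\delta$ wherever $T$ does. Thus $U$,
$V$ and $T$ agree outside the exceptional column, and the row sums make them
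agree there too.
\end{proof}

\section{Extreme Matrices for Two and Three Inputs}

We begin with matrices whose common part is large. Here $k$ is arbitrary.

\begin{lem}\label{lem:common}
The extreme matrices with $|\mu(T)|\ge1-\delta$ are exactly those of the form
\begin{equation}\label{eq:erasure}
T_i=(1-\delta)e_a+\delta e_{c_i},\qquad i\in[k],
\end{equation}
where $a,c_1,\dots,c_k\in[m]$ and the choice $c_1=\dots=c_k\ne a$ is excluded.
\end{lem}
\begin{proof}
If $|\mu(T)|\ge1-\delta$ and $\pi$ is the normalization of $\mu(T)$, then
$T_i\ge(1-\delta)\pi$. Hence $T_i=(1-\delta)\pi+\delta\sigma_i$ with
$\sigma_i\in\Delta$. This formula satisfies~\eqref{eq:overlap} for every choice
of $\pi,\sigma_1,\dots,\sigma_k\in\Delta$, so Lemma~\ref{lem:round} puts an
extreme $T$ in the form~\eqref{eq:erasure}. In the excluded case, $T$ is a
proper mixture of the matrix with all rows $e_a$ and the matrix with all rows
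$e_{c_1}$. In every other case Lemma~\ref{lem:test} applies, with exceptional
column $a$.
\end{proof}

Up to permutations, the configuration of~\eqref{eq:erasure} depends only on
the number of distinct $c_i$ and on whether $a$ is one of them.

\begin{thm}[{\cite[Theorem~2]{RVKS}}]\label{thm:k2}
For $k=2$, the extreme configurations are exactly
\[
\begin{bmatrix}1\end{bmatrix},\qquad
\begin{bmatrix}1&0\\1-\delta&\delta\end{bmatrix},\qquad
\begin{bmatrix}1-\delta&\delta&0\\1-\delta&0&\delta\end{bmatrix}.
\]
\end{thm}
\begin{proof}
With two rows, \eqref{eq:overlap} says that $|\mu(T)|\ge1-\delta$. Apply
Lemma~\ref{lem:common}.
\end{proof}

\begin{thm}[{\cite[Theorem~3]{RVKS}}]\label{thm:k3}
For $k=3$ and $0<\delta\le1/2$, the extreme configurations are exactly those
of Theorem~\ref{thm:k2} and
\begin{align*}
M_1&=\begin{bmatrix}
1&0&0\\ 1-\delta&\delta&0\\ 1-\delta&0&\delta
\end{bmatrix},&
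M_2&=\begin{bmatrix}
1-\delta&\delta&0&0\\ 1-\delta&0&\delta&0\\ 1-\delta&0&0&\delta
\end{bmatrix},\\
M_3&=\begin{bmatrix}
1-2\delta&\delta&\delta\\ 1-\delta&0&\delta\\ 1-\delta&\delta&0
\end{bmatrix},&
M_4&=\begin{bmatrix}
1-2\delta&0&\delta&\delta\\ 1-2\delta&\delta&0&\delta\\
1-2\delta&\delta&\delta&0
\end{bmatrix}.
\end{align*}
\end{thm}

The proof rests on the following description of $\Pd$, which holds for every
$0<\delta<1$. Put $t_*=\min\{\delta,1-\delta\}$. Sums over $h\ne i$ run over
the two elements of $[3]\setminus\{i\}$.

\begin{lem}[Mixture Lemma]\label{lem:mix}
A $3\times m$ matrix $T$ lies in $\Pd$ if and only if
\begin{equation}\label{eq:mix}
T_i=(1-\delta-t)\,\pi+t\sum_{h\ne i}\rho_h+(\delta-t)\,\sigma_i,
\qquad i\in[3],
\end{equation}
for some $t\in[0,t_*]$ and
$\pi,\rho_1,\rho_2,\rho_3,\sigma_1,\sigma_2,\sigma_3\in\Delta$.
\end{lem}
\begin{proof}
The rows in~\eqref{eq:mix} are nonnegative and have mass $1$. The two rows
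other than row $h$ both dominate $(1-\delta-t)\pi+t\rho_h$, which has mass
$1-\delta$. So~\eqref{eq:overlap} holds.

Conversely, let $T\in\Pd$ and $\mu=\mu(T)$. Define the nonnegative vectors
\[
\nu_1=(T_2\wedge T_3)-\mu,\qquad
\nu_2=(T_1\wedge T_3)-\mu,\qquad
\nu_3=(T_1\wedge T_2)-\mu.
\]
The minimum of any two of them is $\mu-\mu=0$, so their supports are disjoint.
Since $\nu_h\le T_i-\mu$ for $h\ne i$, it follows that
\begin{equation}\label{eq:dominate}
T_i\ge\mu+\sum_{h\ne i}\nu_h.
\end{equation}
Let $t=\max\{0,\,1-\delta-|\mu|\}$. Then $|\mu|\ge1-\delta-t\ge0$, and
$|\nu_h|\ge t$ by~\eqref{eq:overlap}. The normalizations $\pi$ of $\mu$ and
$\rho_h$ of $\nu_h$ therefore satisfy $\mu\ge(1-\delta-t)\pi$ and
$\nu_h\ge t\rho_h$. By~\eqref{eq:dominate}, the remainder
\[
T_i-(1-\delta-t)\pi-t\sum_{h\ne i}\rho_h
\]
is nonnegative. Its mass is $1-(1-\delta-t)-2t=\delta-t$, so $t\le\delta$.
Taking $\sigma_i$ to be its normalization gives~\eqref{eq:mix}.
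\end{proof}

\begin{cor}\label{cor:vertex}
If $k=3$ and $T$ is extreme with $|\mu(T)|<1-\delta$, then
\begin{equation}\label{eq:vertex}
T_i=(1-\delta-t_*)\,e_a+t_*\sum_{h\ne i}e_{b_h}+(\delta-t_*)\,e_{c_i},
\qquad i\in[3],
\end{equation}
for some $a,b_h,c_i\in[m]$ with $b_1,b_2,b_3$ distinct.
\end{cor}
\begin{proof}
Formula~\eqref{eq:mix} is affine in each of its eight parameters. By
Lemmas~\ref{lem:mix} and~\ref{lem:round}, we may take $t\in\{0,t_*\}$,
$\pi=e_a$, $\rho_h=e_{b_h}$ and $\sigma_i=e_{c_i}$. Suppose that $t=0$, or that
two of the $b_h$ coincide, say $b_1=b_2$. Then all three rows dominate
$(1-\delta-t)e_a+te_{b_1}$, which contradicts $|\mu(T)|<1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k3}]
By Lemma~\ref{lem:common}, the extreme matrices with $|\mu(T)|\ge1-\delta$
give exactly $M_1$, $M_2$ and the configurations of Theorem~\ref{thm:k2}. Any
other extreme matrix satisfies~\eqref{eq:vertex} with $t_*=\delta$, that is,
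\[
T_i=(1-2\delta)e_a+\delta\sum_{h\ne i}e_{b_h}.
\]
This is $M_3$ if $a\in\{b_1,b_2,b_3\}$, and $M_4$ otherwise. Both lie in $\Pd$
by Lemma~\ref{lem:mix} and are extreme by Lemma~\ref{lem:test}.
\end{proof}

\section{Further Extreme Configurations for $\delta>1/2$}

When $\delta>1/2$, the first term of~\eqref{eq:vertex} vanishes instead of the
last, and a different family appears.

\begin{thm}\label{thm:large}
Let $k=3$ and $1/2<\delta<1$. The extreme matrices are exactly those of
Lemma~\ref{lem:common} and, if $m\ge3$, the column permutations of
\begin{equation}\label{eq:large}
T_i=(1-\delta)\sum_{h\ne i}e_h+(2\delta-1)e_{c_i},\qquad i\in[3],
\end{equation}
where $c_i\in[m]\setminus\{i\}$ and no value greater than $3$ is repeated
among $c_1,c_2,c_3$.
\end{thm}
\begin{proof}
Now $t_*=1-\delta$. By Corollary~\ref{cor:vertex}, an extreme matrix not
covered by Lemma~\ref{lem:common} has the form~\eqref{eq:large}, after a column
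permutation, for some $c_1,c_2,c_3\in[m]$. All such matrices lie in $\Pd$,
since column $h$ alone gives the two rows other than row $h$ an overlap of at
least $1-\delta$. It remains to decide which are extreme.

Suppose that $c_i=i$ for some $i$, say $c_1=1$. Then column $1$ is positive, so
the overlap of row $1$ with each other row exceeds $1-\delta$. For small
$\eta>0$ we can add $\pm\eta(e_2-e_3)$ to row $1$ and stay in $\Pd$, so $T$ is
not extreme. Suppose next that a value $j>3$ is repeated, say $c_1=c_2=j$. Add
$\pm\eta(e_3-e_j)$ to both rows $1$ and $2$. Their overlap is unchanged, and
columns $1$ and $2$ still supply the required overlaps with row $3$. Again $T$
is not extreme.

Finally, suppose that the stated conditions hold, and let
$T=\lambda U+(1-\lambda)V$ with $U,V\in\Pd$ and $0<\lambda<1$. For
$\{i,l,h\}=[3]$, the supports of $T_i$ and $T_l$ meet only in column $h$. As
$U$ and $V$ vanish wherever $T$ does, \eqref{eq:overlap} gives
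$U_{i,h},V_{i,h}\ge1-\delta$. If $h\ne c_i$, then $T_{i,h}=1-\delta$ and both
inequalities are equalities. So $U_i$, $V_i$ and $T_i$ agree outside column
$c_i$, and the row sums give $U=V=T$.
\end{proof}

\begin{example}
The choices $(c_1,c_2,c_3)=(2,3,1)$ and $(4,5,6)$ give
\[
\begin{bmatrix}
0&\delta&1-\delta\\ 1-\delta&0&\delta\\ \delta&1-\delta&0
\end{bmatrix},\qquad
\begin{bmatrix}
0&1-\delta&1-\delta&2\delta-1&0&0\\
1-\delta&0&1-\delta&0&2\delta-1&0\\
1-\delta&1-\delta&0&0&0&2\delta-1
\end{bmatrix}.
\]
Both are extreme for $1/2<\delta<1$, and neither is among $M_1,\dots,M_4$.
Hence the hypothesis $\delta\le1/2$ in Theorem~\ref{thm:k3} cannot be dropped.
\end{example}

\begin{note}
Two other results of~\cite{RVKS} can be read off from the above.
\begin{enumerate}
\item If some row of $T\in\Pd$ is $e_a$, then~\eqref{eq:overlap} gives
$T_{i,a}\ge1-\delta$ for all $i$. So Lemma~\ref{lem:common} contains the
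singleton-row characterization \cite[Lemma~2]{RVKS}, for every $k$.
\item For $k\le3$, every extreme configuration has a \emph{tight point}, a row
at distance exactly $\delta$ from all the others \cite[Lemma~6]{RVKS}. In
\eqref{eq:erasure}, $M_3$ and $M_4$, any two distinct rows are at distance
$\delta$. In~\eqref{eq:large}, rows $i$ and $l$ are at distance $\delta$ unless
$c_i=c_l=h$, where $\{i,l,h\}=[3]$. This happens for at most one pair, and row
$h$ is then tight.
\end{enumerate}
\end{note}

\paragraph*{AI use statement}
This paper, including its proofs, was written by an AI system.

\end{document}
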